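# Parallel Computation of Wardrop Equilibria with Decision Diagrams: A Sharp Threshold at Width Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibria of combinatorial congestion games can be computed by repeating a best-response computation on a zero-suppressed binary decision diagram (ZDD). If the diagram has constant width, one best response takes only logarithmically many parallel steps. In this paper, we ask whether the equilibrium itself can be found in polylogarithmic parallel time, and we locate the boundary for a single population with nonnegative, increasing affine costs. Exact equilibrium loads are computable in NC on diagrams of width two and for selfish routing on networks of treewidth two. At width three the problem is P-complete, already for routing on planar networks of pathwidth three. At a larger constant width it is P-complete even if every resource has the cost $c(\theta)=\theta$. The obstacle is precision: for every fixed width and bounded slopes, an $\epsilon$-approximate equilibrium is computable in NC when $1/\epsilon$ is polynomially bounded.

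## 1 Introduction

In a combinatorial congestion game, each player selects a subset of the resources $[n]=\{1,\dots,n\}$, such as a path within a toll budget or a Steiner tree. Nakamura, Sakaue, and Yasuda (2020) compute equilibria of these games by storing the strategies in a ZDD and running a Frank–Wolfe method on it. They single out networks of constant pathwidth as a tractable case. For paths and Steiner trees in such networks, the diagram is long but has constant width.

On a diagram of this shape, a best response is a $(\min,+)$ product of $n$ matrices of constant size, which a balanced tree evaluates in $O(\log n)$ parallel steps. The sequential part of the method is therefore the repeated adjustment of loads and costs. We ask whether any algorithm can avoid it. The two iteration bounds of Nakamura, Sakaue, and Yasuda suggest two versions of this question.

**Low Precision.** Their general bound is $O(\mathrm{poly}(n)/\epsilon)$. With work polynomial in $n$ and $1/\epsilon$, can narrow diagrams be solved in polylogarithmic depth?

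**High Precision.** Under further assumptions their bound is $O(\mathrm{poly}(n)\log\epsilon^{-1})$. Is polylogarithmic depth possible with this much work, or even for the exact equilibrium?

### 1.1 Our Contribution

We answer both questions for one population with costs $a_i\theta+b_i$, where $a_i>0$ and $b_i\ge0$.

- Exact equilibrium loads are computable in NC for diagrams of width two and for routing networks of treewidth two (Theorem 1).
- Low precision can be parallelized at every fixed width (Theorem 2).
- High precision is P-complete on one family of routing games that has diagram width three and is planar of pathwidth three (Theorem 3). Thus both limits in Theorem 1 are optimal unless $\mathrm P=\mathrm{NC}$. The hardness extends to budgeted routing and multi-location communication (Corollary 1).
- At width 32, P-completeness holds with all costs equal to $c(\theta)=\theta$ (Theorem 4). The potential then has condition number one, and the input contains no numerical data.

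These results classify the problem. Our processor counts are large polynomials, and we make no claim of practical speed.

### 1.2 Related Work

The sequential complexity of affine games is well understood. Convex quadratic programming is in P (Kozlov, Tarasov, and Khachiyan 1980). For separable objectives, strongly polynomial algorithms are known for two-terminal series–parallel flows (Tamir 1993), general flows (Végh 2016), and constraint matrices with small integer entries (Cui, Li, and Miao 2026). Sakaue and Nakamura (2021) gave an accelerated iterative method based on ZDDs. None of these algorithms has polylogarithmic depth.

Maximum flow is P-complete (Goldschlager, Shaw, and Staples 1982), but it is in NC on planar networks (Johnson 1987) and on networks of bounded treewidth (Hagerup et al. 1998). Theorem 3 shows that equilibria remain hard under both restrictions together. Jain and Chandrasekharan (1993) parallelized flows with linear objectives on series–parallel networks. Theorem 1 treats quadratic objectives and arbitrary terminals. To our knowledge, neither side of our threshold was known.

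Our reductions use several earlier ideas. The starting problem is two-processor list scheduling, proved P-complete by Helmbold and Mayr (1987). Klimm and Warode (2019) used nested Braess networks to obtain exponentially many breakpoints as the demand varies; we use such networks to evaluate a circuit at one fixed demand. Rapidly changing weights that keep later gates from disturbing earlier ones appear in (Fearnley et al. 2024). Deligkas, Fearnley, and Savani (2020) pack many bits into a few real registers to prove hardness of polymatrix games.

## 2 Background

### 2.1 Problem Settings

A population of mass one chooses from a nonempty family $\mathcal S\subseteq2^{[n]}$. A distribution on $\mathcal S$ induces loads $\boldsymbol y\in\mathrm{conv}(\mathcal S)$, and strategy $S$ costs $c_S(\boldsymbol y)=\sum_{i\in S}c_i(y_i)$. Throughout, $c_i(\theta)=a_i\theta+b_i$ with rational $a_i>0$ and $b_i\ge0$ written in binary. In *selfish routing*, $\mathcal S$ consists of the origin–destination paths of a directed multigraph with arc set $[n]$. Treewidth, pathwidth, and planarity refer to the underlying undirected graph.

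A distribution is an *$\epsilon$-approximate equilibrium* if $c_S(\boldsymbol y)\le c_{S'}(\boldsymbol y)+\epsilon$ for every used $S$ and every $S'\in\mathcal S$. All exact equilibria have the same loads $\boldsymbol y^*$, namely the minimizer over $\mathrm{conv}(\mathcal S)$ of
$$\Phi(\boldsymbol y)=\sum_i\left(\tfrac12a_iy_i^2+b_iy_i\right).$$
An $\epsilon$-approximate equilibrium satisfies
$$\sum_i a_i(y_i-y_i^*)^2=\langle\nabla\Phi(\boldsymbol y)-\nabla\Phi(\boldsymbol y^*),\boldsymbol y-\boldsymbol y^*\rangle\le\epsilon.\tag{1}$$

### 2.2 Decision Diagrams and Their Width

We use ZDDs (Minato 1993) in layered form. A *diagram* has node layers $0,\dots,n$, where layer $0$ is the root and layer $n$ is the terminal $\top$. Each node of layer $i-1$ has at most one 0-arc and at most one 1-arc to layer $i$. We call these arcs *step $i$*. A root–$\top$ path represents the set of steps at which it takes a 1-arc. The *width* is the size of the largest layer.

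An ordinary ZDD takes this form after we delete $\bot$ and insert a node with a single 0-arc for each skipped label, sharing the inserted nodes that lead to the same original node. Paths and Steiner trees in graphs of constant pathwidth have diagrams of constant width (Kawahara et al. 2017).

The points of $\mathrm{conv}(\mathcal S)$ are the loads of unit root–$\top$ flows, where $y_i$ is the flow on the 1-arcs of step $i$. Hence, for diagrams as for routing, $\boldsymbol y^*$ is obtained from a convex quadratic program of polynomial size. It is computable in polynomial time and has polynomial bit length.

### 2.3 Parallel Computation

NC denotes computation by uniform Boolean circuits of polynomial size and polylogarithmic depth. P-completeness refers to logspace reductions; see (Greenlaw, Hoover, and Ruzzo 1995). We use the following standard NC routines:

- rational arithmetic, prefix computations, and shortest paths with nonnegative lengths;
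- finding a solution of a solvable rational linear system (Borodin, von zur Gathen, and Hopcroft 1982; Mulmuley 1987);
- finding the blocks of a graph (Tarjan and Vishkin 1985) and a decomposition tree of a two-terminal series–parallel graph (Eppstein 1992).

## 3 Proposed Method

Algorithm 1 outlines the exact method. We rewrite the game as a circulation problem on a graph of treewidth two (Section 3.1). We then cut the graph into fragments and list every way in which a fragment can behave, without knowing what the rest of the graph does. The main point is that these lists have polynomial length (Section 3.2). Section 3.3 treats low precision separately.

**Algorithm 1** Exact parallel equilibrium computation

1. Build the circulation problem and smooth its costs.
2. Compute a series–parallel decomposition tree of each block.
3. **For** $k=0,1,\dots$, **in parallel** over fragments with at most $2^k$ leaves: combine the pattern lists of smaller fragments and keep the patterns that occur.
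4. Select the pattern of each whole tree that has zero current at the root, and solve its linear system.
5. Recover $\boldsymbol y^*$ from the smoothed solution.

**Theorem 1.** *The loads $\boldsymbol y^*$ are computable in NC if $\mathcal S$ is given by a diagram of width at most two, or if the game is selfish routing on a network of treewidth at most two.*

### 3.1 Reduction to Circulations

In both cases we construct a graph of treewidth at most two and a problem
$$\text{minimize }\sum_e f_e(x_e)\quad\text{over circulations }\boldsymbol x\text{ with }x_e\in J_e.\tag{2}$$
Here $J_e\subseteq[-1,1]$ is a closed interval, and $f_e$ is nonnegative, convex, and piecewise quadratic on $J_e$ with $O(1)$ pieces. There will be a map $\boldsymbol y(\boldsymbol x)$, each coordinate of which is a 1-Lipschitz function from one $J_e$ to $[0,1]$. For feasible $\boldsymbol x$, the vector $\boldsymbol y(\boldsymbol x)$ is the load of a unit flow and the objective equals $\Phi(\boldsymbol y(\boldsymbol x))$. An optimal $\boldsymbol x$ gives $\boldsymbol y^*$.

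**Routing.** Removing flow from a cycle lowers $\Phi$, so $\boldsymbol y^*$ minimizes $\Phi$ over all unit flows in $[0,1]^n$. Fix an origin–destination path $S$ and substitute $\boldsymbol y=\boldsymbol x+\mathbf 1_S$.

**Width Two.** Delete nodes that lie on no root–$\top$ path. Also delete each 1-arc that is parallel to a 0-arc, since it carries no equilibrium flow. Name the nodes of each layer $0$ and $1$, a lone node being $0$. Let $q_i\in[0,1]$ be the mass at node $1$ of layer $i$, fixed to zero if that node is absent, and put $d_i=q_i-q_{i-1}$. Step $i$ has one of four forms.

1. *One of its two layers has a single node.* The arcs form a star and impose no constraint. The load is $0$, $1$, $q$, or $1-q$ for some $q\in\{q_{i-1},q_i\}$.
2. *The arcs form a perfect matching.* Name layer $i$ so that the arcs are $0\to0$ and $1\to1$. Then $d_i=0$, and the load is $0$, $1$, $q_i$, or $1-q_i$.
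3. *There are three arcs.* Name layer $i$ so that $0\to0$ and $1\to1$ are present. If the third arc is $0\to1$, the constraint is $d_i\ge0$, and the arcs $0\to0$, $0\to1$, $1\to1$ carry $1-q_i$, $d_i$, $q_{i-1}$. Exactly one of the first two is a 1-arc, so the load is $1-q_i$, $1-d_i$, $d_i$, or $q_i$. The case $1\to0$ is symmetric.
4. *There are four arcs.* There is no constraint. If the two 1-arcs have the same head, the load is $q_i$ or $1-q_i$. Otherwise name layer $i$ so that they are $0\to1$ and $1\to0$. The least possible load is then $|d_i|$, and we may use it because $\Phi$ increases in each load.

Each case prescribes at most the naming of a layer relative to the preceding one, so a prefix parity computation fixes all names. Every load depends on a single $q_j$ or $d_j$. Its contribution to $\Phi$ is convex in that variable; for $|d_i|$ this uses $b_i\ge0$.

Now take vertices $o,p_1,\dots,p_n$, with arcs $o\to p_i$ carrying $d_i$ and arcs $p_i\to p_{i+1}$ carrying $q_i$. Since $q_0=q_n=0$, conservation at $p_i$ says exactly that $q_{i-1}+d_i=q_i$. This graph is a fan and has treewidth at most two, so we obtain (2).

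### 3.2 Listing Patterns in Parallel

We solve a smooth version of (2) that has no interval constraints.

**Lemma 1.** *Suppose each arc $e$ of a graph of treewidth at most two has an explicitly given continuous, strictly increasing, piecewise affine function $g_e:\mathbb R\to\mathbb R$ with rational data. The circulation minimizing $\sum_e\int_0^{x_e}g_e$ is computable in NC.*

*Proof.* The problem separates over blocks, and each block is two-terminal series–parallel. Take a binary decomposition tree of a block. Orient every arc from its first terminal to its second, replacing $g_e(x)$ by $-g_e(-x)$ when an arc is reversed.

Give each tree node $u$ a current $x_u$ and a voltage $\tau_u$. At a leaf $e$, require $\tau_e=g_e(x_e)$. At a series node, the children share the parent's current and their voltages add. At a parallel node, they share its voltage and their currents add. A solution with root current zero is a circulation whose marginal costs are potential differences, so it is the desired optimum.

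By induction, the equations below $u$ define an increasing bijection $\tau_u=g_u(x_u)$ of $\mathbb R$. Moreover, every leaf current below $u$ is a strictly increasing function of $x_u$.

A *fragment* is either a whole subtree or a pair $(u,w)$ with $w$ a descendant of $u$. The pair consists of the equations in the subtree of $u$ that are not in the subtree of $w$. The *pattern* of a solution of a fragment records the truth value of $x_e>\alpha$ for every leaf $e$ of the fragment and every breakpoint $\alpha$ of $g_e$. Let $K$ be the total number of breakpoints.

*Counting patterns.* A whole subtree has at most $K+1$ patterns, by monotonicity. For a pair, let $w=w_0,w_1,\dots,w_k=u$ be the tree path, and let $h_j$ be the other child of $w_j$. The values $(x_w,\tau_w)$ are free and determine all other variables. Passing from $w_{j-1}$ to $w_j$ applies
$$(x,\tau)\mapsto(x,\tau+g_{h_j}(x))\quad\text{or}\quad(x,\tau)\mapsto(x+g_{h_j}^{-1}(\tau),\tau),$$
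according as $w_j$ is a series or a parallel node.

Follow the difference $(\Delta x,\Delta\tau)$ of two solutions along this path. Each step adds a positive multiple of one coordinate to the other. The closed quadrants $\{\Delta x,\Delta\tau\ge0\}$ and $\{\Delta x,\Delta\tau\le0\}$ are therefore never left. Until one of them is reached, neither sign changes, because a step alters only one coordinate. Thus neither $\Delta x$ nor $\Delta\tau$ has a subsequence of strict signs $+,-,+$.

If $w_j$ is a series node, the current difference at each leaf below $h_j$ has the sign of $\Delta x_{w_j}$. Choose any three breakpoints of leaves of this kind, ordered by $j$. The truth values $101$ and $010$ cannot both occur on them, as that would give the signs $+,-,+$.

The Sauer–Shelah lemma (Sauer 1972) states that a set of binary strings of length $K$ in which no three positions take all eight values has at most $1+K+\binom K2$ members. So these leaves contribute at most $(K+1)^2$ partial patterns. The same argument with $\Delta\tau$ handles the leaves attached at parallel nodes. Every fragment therefore has at most $(K+1)^4$ patterns.

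*Testing a pattern.* A consistent candidate pattern selects one affine piece of positive slope at each leaf. The resulting linear equations express all currents as affine functions of at most two free variables. The candidate occurs precisely when its strict and weak inequalities in those variables are solvable. Linear algebra and two rounds of Fourier–Motzkin elimination decide this in NC.

*Combining lists.* The leaves of a fragment with $\ell\ge2$ leaves can be divided among at most five fragments, each with at most $\ell/2$ leaves. For a whole subtree at $u$, take the lowest node $p$ with more than $\ell/2$ leaves, and use $(u,p)$ and the two child subtrees of $p$. For a pair, take the first $j$ such that $(w_j,w)$ has more than $\ell/2$ leaves. Use $(w_{j-1},w)$, $(u,w_j)$, and the subtree at $h_j$, splitting the last as before unless it is a leaf. Fragments without leaves are omitted.

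A solution restricts to a solution of each part. Hence we obtain the full list by testing all combinations from at most five lists of polynomial length. For a fragment with one leaf, we test each piece of that leaf.

There are polynomially many fragments, and logarithmically many rounds treat them all. Only patterns pass between rounds, so bit lengths do not accumulate. Finally, we test the patterns of the whole tree with root current zero and solve the linear system of the successful one. □

*Proof of Theorem 1.* Section 3.1 produces (2) in NC. The appendix shows that one application of Lemma 1 gives any prescribed polynomial number of bits of $\boldsymbol y^*$. It then recovers $\boldsymbol y^*$ exactly by a shortest-path computation and a linear system. □

### 3.3 Approximate Wardrop Equilibrium

For low precision, we pass to finitely many players and minimize a potential, in the manner of Rosenthal (1973).

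**Theorem 2.** *Fix $w$. Consider a diagram of width at most $w$, with slopes $a_i\le L$ and input length $\ell$, and let $M=\lceil Ln/\epsilon\rceil$. An $\epsilon$-approximate equilibrium is computable with work $\mathrm{poly}(\ell M)$ and depth $\mathrm{polylog}(\ell M)$.*

*Proof.* Divide the population into $M$ tokens of mass $1/M$. A configuration of a layer gives the number of tokens at each node, so there are at most $(M+1)^w$ configurations. Each of the at most $(M+1)^{2w}$ allocations of tokens to the arcs of step $i$ joins two configurations and determines $y_i$. Give it length $a_iy_i^2/2+b_iy_i$.

A shortest path through the configurations minimizes $\Phi$ over all assignments of tokens to strategies. To recover the assignment, number the tokens in each layer, match consecutive layers according to the allocation, and compose the matchings by a prefix computation.

Moving a token from a used $S$ to any $S'$ cannot lower $\Phi$. Thus
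$$0\le\frac{c_{S'}(\boldsymbol y)-c_S(\boldsymbol y)}{M}+\frac{Ln}{2M^2},$$
which gives $c_S(\boldsymbol y)\le c_{S'}(\boldsymbol y)+\epsilon/2$. □

## 4 Hard Instances

Both constructions start from the following problem, which we call **Folding**. Given positive integers $r_0,t_1,\dots,t_N$ in binary, define
$$r_j=|r_{j-1}-t_j|,$$
and decide whether $r_N=0$. The number $r_j$ is the difference between the two machine loads in list scheduling. The next lemma is due to Helmbold and Mayr (1987); we include a proof for completeness.

**Lemma 2.** *Folding is P-complete.*

*Proof.* Membership is clear. Take a NAND circuit with topologically ordered values $g_1,\dots,g_m\in\{\pm1\}$, where $+1$ means true. Let the last gate be the NAND of the output with itself. Since $\mathrm{NAND}(g,g')=\mathrm{sign}(1-g-g')$, we can write every gate or input as $g_k=\mathrm{sign}(d_k)$, where
$$d_k=\beta_k+\sum_{l<k}w_{kl}g_l\in\{\pm1,\pm3\},\qquad|\beta_k|+\sum_l|w_{kl}|\le3.$$
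Put
$$z_0=\sum_k\beta_k8^{m-k},\qquad t_{2l-1}=2\cdot8^{m-l}-\sum_{k>l}w_{kl}8^{m-k},\qquad t_{2l}=8^{m-l}$$
for $l<m$. These $t_j$ are positive. Let $z_j=z_{j-1}-\mathrm{sign}(z_{j-1})t_j$. We claim that
$$z_{2l-2}=\sum_{k\ge l}\Bigl(\beta_k+\sum_{l'<l}w_{kl'}g_{l'}\Bigr)8^{m-k}.$$

This holds for $l=1$. The leading coefficient is $d_l$ and the others have absolute value at most three, so the sign is $g_l$. The next step adds the contributions of $g_l$ to the later coefficients and leaves the leading coefficient $d_l-2g_l=\pm1$. The step after that clears it, proving the claim.

With $r_0=|z_0|$ we have $r_j=|z_j|$. Thus $r_{2m-2}=|d_m|$ is $1$ if the output is true and $3$ otherwise. Append $t_{2m-1}=1$. □

### 4.1 Width Three

**Theorem 3.** *Deciding whether a specified resource has positive equilibrium load is P-complete for diagrams of width three. This holds even if the diagram represents all origin–destination paths of a planar acyclic network of pathwidth at most three.*

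*Proof.* Membership follows from Section 2.2. Given an instance of Folding, set
$$T_0=1+r_0+2\sum_jt_j,\qquad T_j=T_{j-1}-t_j,\qquad W_j=T_j-r_j.$$
Then $W_j\ge1$ and
$$W_j=T_j-|W_{j-1}-T_j|.\tag{3}$$
Let $\eta=6^{-N-2}$ and $\rho=2T_0/\eta$. The network has vertices $u_j,v_j$ for $0\le j\le N$, origin $u_0$, destination $v_0$, and the following arcs for $1\le j\le N$.

| Arc | Direction | Cost |
|---|---|---|
| $O$ | $u_0\to v_0$ | $\eta\theta+W_0$ |
| $A_j$ | $u_{j-1}\to u_j$ | $3\rho^j\theta$ |
| $B_j$ | $u_j\to v_{j-1}$ | $6\rho^j\theta$ |
| $B'_j$ | $u_j\to v_{j-1}$ | $2\rho^j\theta+4T_j/6^j$ |
| $C_j$ | $u_{j-1}\to v_j$ | $\rho^j\theta$ |
| $D_j$ | $v_j\to v_{j-1}$ | $\rho^j\theta$ |
| $E$ | $u_N\to v_N$ | $\rho^{N+1}\theta+(T_N-\frac12)/6^N$ |

*Structure.* The order $u_0,\dots,u_N,v_N,\dots,v_0$ is topological. Level $j$ is a four-cycle with one doubled side, and all later levels can be drawn inside it between $u_j$ and $v_j$. The bags $\{u_{j-1},v_{j-1},u_j,v_j\}$ give pathwidth at most three.

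A path that enters level $j$ is either completed by one of $\{A_j,B_j\}$, $\{A_j,B'_j\}$, $\{C_j,D_j\}$, or it takes $\{A_j,D_j\}$ and continues inward. Order the resources as $O$, then $B_j,B'_j,A_j,C_j,D_j$ for each $j$, then $E$. Between levels the diagram has two nodes, *open* and *complete*. Within a level it has *complete* and two further nodes:

- After $B_j$ and after $B'_j$, these record whether one of the two arcs was taken. If so, taking $A_j$ completes the path.
- After $A_j$ and after $C_j$, they record whether $A_j$ was taken. If so, the path skips $C_j$, takes $D_j$, and is open. Otherwise it takes both and is complete.

Hence the width is three.

*Each level performs one fold.* Let $\pi$ be the distance from $u_0$ under the equilibrium costs, and let $V_j=\pi(v_j)-\pi(u_j)$. Writing $s^+=\max\{s,0\}$, each arc $e=(p,q)$ has load
$$y^*_e=(\pi(q)-\pi(p)-b_e)^+/a_e.\tag{4}$$

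Let $I_j=y^*_{A_{j+1}}+y^*_{C_{j+1}}$ for $j<N$, and let $I_N=y^*_E$. A used path costs no more than $O$, and hence at most $W_0+\eta\le T_0$. Therefore $a_ey_e^*\le T_0$ for all $e$, which gives
$$0\le\rho^jI_j\le2T_0/\rho=\eta.$$
In particular $I_0<1$, so $O$ is used and $|V_0-W_0|\le\eta$.

Fix $j\ge1$ and suppose that $V=V_{j-1}>0$. Put
$$T=T_j/6^{j-1},\qquad\alpha=\pi(u_j)-\pi(u_{j-1}),\qquad\gamma=\pi(v_j)-\pi(u_{j-1}).$$
Every path from $u_0$ to $u_j$ or $v_j$ visits $u_{j-1}$, so $\alpha,\gamma\ge0$. By (4), conservation at $u_j$ and $v_j$ reads
$$\frac\alpha3-\frac{(V-\alpha)^+}6-\frac{(V-\alpha-2T/3)^+}2=\rho^jI_j,\qquad\gamma-(V-\gamma)^+=-\rho^jI_j.$$
The first left side has slope at least $1/3$ in $\alpha$ and vanishes at $\alpha_0=V/3+(V-T)^+/3$. The second has slope at least one in $\gamma$ and vanishes at $V/2$. Thus
$$|\alpha-\alpha_0|\le3\eta,\qquad|\gamma-V/2|\le\eta.\tag{5}$$
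Since $V_j=\gamma-\alpha$ and $V/2-\alpha_0=(T-|V-T|)/6$, we obtain
$$\Bigl|6^jV_j-\bigl(T_j-|6^{j-1}V_{j-1}-T_j|\bigr)\Bigr|\le4\cdot6^j\eta.$$
The map in (3) is 1-Lipschitz. Induction now yields
$$|6^jV_j-W_j|\le\eta\Bigl(1+4\sum_{k=1}^j6^k\Bigr)<6^{j+1}\eta\le\frac16.\tag{6}$$
As $W_j\ge1$, this also gives $V_j>0$, which the next step requires.

By (4), $E$ is used exactly when $6^NV_N>T_N-\frac12$. Since $W_N=T_N-r_N$ and $r_N$ is a nonnegative integer, (6) shows that this happens exactly when $r_N=0$. □

We next transfer the result to the two games of Nakamura, Sakaue, and Yasuda (2020). In *multi-location communication*, the strategies are the Steiner trees for given terminals. In *budgeted selfish routing*, they are the paths whose total toll is within a budget. The diagram is part of the input.

**Corollary 1.** *The problem of Theorem 3 is P-complete on diagrams of constant width for (i) multi-location communication with two terminals on undirected planar graphs of pathwidth at most three, and (ii) budgeted selfish routing on a series of pairs of parallel links.*

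*Proof.* (i) In the preceding proof, (6) gives $V\ge9\eta$, so (5) gives $\alpha,\gamma\le V$. Hence $\pi$ is nondecreasing along every arc, and it remains the distance function when directions are ignored. Every tree joining $u_0$ and $v_0$ contains a path between them. The same distribution is therefore an equilibrium of the Steiner tree game.

(ii) Number the vertices of the same network $1,\dots,2N+2$ in the order $u_0,v_0,u_1,v_1,\dots$. For $\boldsymbol z\in\{0,1\}^n$, let $R_k(\boldsymbol z)$ be the residual of the unit-flow conservation equation at vertex $k$. It is an integer in $[-4,4]$. The affine function
$$\omega(\boldsymbol z)=\sum_k8^{2N+2-k}R_k(\boldsymbol z)$$
has the sign of the first nonzero residual. As the network is acyclic, $\omega$ vanishes exactly on origin–destination paths.

For each arc $e$, create parallel links $e^0,e^1$, and join these pairs in series. A route is then a vector $\boldsymbol z$. Choose nonnegative integer tolls and a budget so that total toll minus budget equals $\omega(\boldsymbol z)$. During level $j$, a diagram for $\omega\le0$ needs only the partial residuals at $u_{j-1},v_{j-1},u_j,v_j$ and the sign of the first nonzero earlier residual. Its width is constant.

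Give $e^0$ the cost $a_e\theta/2$ and $e^1$ the cost $a_e\theta/2+a_e/2+b_e$. If $e^1$ has load $y_e$, the two costs differ by $a_ey_e+b_e$. Finally, add to each link $\Lambda$ times the difference between the largest link toll and its own toll, where $\Lambda>\sum_e(a_e+b_e)$. A route with $\omega<0$ is now strictly worse than every route with $\omega=0$. On the latter routes, costs equal those of the original game up to a common term. Thus $e^1$ has equilibrium load $y_e^*$. □

### 4.2 Identical Costs

Theorem 3 uses slopes of very different sizes. We now move all numerical information into the diagram.

**Theorem 4.** *For diagrams of width at most 32 with $c_i(\theta)=\theta$ for all $i$, it is P-complete to decide whether every equilibrium load equals $1/2$.*

*Proof.* Membership again follows from Section 2.2. Scale an instance of Folding by a power of two so that $r_0+\sum_jt_j\le1/4$. Consider the linear system
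$$\xi_0=r_0,\qquad\xi_N=0,\qquad\xi_j\ge\pm(\xi_{j-1}-t_j),\qquad2\sum_jt_j\xi_{j-1}=r_0^2+\sum_jt_j^2.\tag{7}$$
For all real $\xi_j$ we have
$$\sum_j\bigl(\xi_j^2-(\xi_{j-1}-t_j)^2\bigr)=\xi_N^2-\xi_0^2+2\sum_jt_j\xi_{j-1}-\sum_jt_j^2.$$
Under (7), the right side is zero and each term on the left is nonnegative. This forces $\xi_j=r_j$ for all $j$, so $r_N=0$. Conversely, if $r_N=0$, the identity shows that $\xi_j=r_j$ solves (7).

*A program for (7).* We use eight registers $Z,X,X',Y,U,H,P,P'$, with values in $[-1,1]$, and three instructions:

- *guess* a new value for one register;
- *set* one register to $1$;
- *assert* that a signed sum of two or four distinct registers is zero.

The program begins by asserting $Z+Y=0$ and $Z-Y=0$, and it never changes $Z=0$. We then have the following operations.

| Operation | Implementation |
|---|---|
| $R\leftarrow Q$ | guess $R$; assert $R-Q=0$ |
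| $R\leftarrow R\pm H$, for $R\in\{X,Y,U\}$ | guess $P$; assert $P-R\mp H+Z=0$; $R\leftarrow P$ |
| $H\leftarrow H/2$ | guess $P$; $P'\leftarrow P$; assert $H-P-P'+Z=0$; $H\leftarrow P$ |
| require $U\ge0$ | set $P$; guess $P'$; assert $P'-P+U+Z=0$ |

The last line works because $P'\le1$. To add $\lambda Q$ to $R$, where $|\lambda|<1$ is dyadic and $Q$ is a register or the constant $1$, first load $Q$ into $H$. Then halve $H$ once for each binary digit of $|\lambda|$, adding it to $R$ with the sign of $\lambda$ whenever the digit is one.

The program copies $Z$ into $X$ and adds $r_0$. For each $j$, it guesses $X'$, computes each of $X'\pm(X-t_j)$ in $U$ and requires it to be nonnegative, adds $t_jX$ to $Y$, and copies $X'$ into $X$. At the end it subtracts $(r_0^2+\sum_jt_j^2)/2$ from $Y$ and asserts $Y-Z=0$ and $X-Z=0$.

The program has polynomial length. Any successful run, from any initial values, solves (7). If $r_N=0$, there is a successful run starting with all registers zero, since our scaling keeps all intended values in $[-1,1]$.

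*A diagram for the program.* We use sixteen nodes $(R,+)$ and $(R,-)$ per layer. The first four steps form a complete binary tree ending in these nodes. Next, for each set of four registers, there is a step in which every node has one arc to its own copy. This arc is a 1-arc exactly for the nodes of those four registers. Each instruction then gives one step.

- *Guess $R$.* Both nodes of $R$ have a 1-arc to $(R,+)$ and a 0-arc to $(R,-)$. Every other node has both arcs to its own copy.
- *Set $R$.* Both nodes of $R$ have both arcs to $(R,+)$. Every other node has both arcs to its own copy.
- *Assert $\sum_{R\in\mathcal R}\sigma_RR=0$.* Every node has one arc to its own copy. It is a 1-arc exactly at $(R,\sigma_R)$ for $R\in\mathcal R$ and at both nodes of $4-|\mathcal R|/2$ fixed registers outside $\mathcal R$.

In a last step, every node has both arcs to $\top$.

Suppose a unit flow has all loads $1/2$. Every four registers together carry mass $1/2$, so each carries $1/8$, and mass never moves between registers. Define the value of $R$ in a layer by writing the mass at $(R,\pm)$ as $(1\pm R)/16$. This value lies in $[-1,1]$, changes only when $R$ is guessed or set, and equals $1$ after it is set. The load of an assertion step is
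$$\sum_{R\in\mathcal R}\frac{1+\sigma_RR}{16}+\frac{4-|\mathcal R|/2}{8}=\frac12+\frac1{16}\sum_{R\in\mathcal R}\sigma_RR.$$
Thus the flow describes a successful run.

Conversely, take a successful run starting from zero. Split the flow evenly in the first four steps, in each set step, and in the last step. In a guess step, let the nodes of $R$ realize the guessed value. They put at most $1/8$ on 1-arcs, and the other nodes, which hold $7/8$, can bring the load to exactly $1/2$. All remaining steps have load $1/2$ by the calculation above. Hence a flow with all loads $1/2$ exists exactly when $r_N=0$.

Finally, subdivide each arc. A 1-arc becomes a 1-arc followed by a 0-arc, and a 0-arc becomes a 0-arc followed by a 1-arc. The width is at most 32. Each old load $y_i$ becomes a pair $y_i,1-y_i$, which contributes $1/4+(y_i-1/2)^2$ to $\Phi$. The minimizer therefore has all loads $1/2$ exactly when this is feasible. □

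The proof also applies to the costs $\theta+1$, because all strategies have the same size. By (1) and the polynomial bit length of $\boldsymbol y^*$, the questions in Theorems 3 and 4 are decided by any $\epsilon$-approximate equilibrium for a suitable $\epsilon=2^{-\mathrm{poly}(\ell)}$. So, unless $\mathrm P=\mathrm{NC}$, one cannot replace $1/\epsilon$ by $\log\epsilon^{-1}$ in Theorem 2 for any $w\ge3$.

## 5 Conclusion

We determined the width at which exact equilibrium computation stops being parallelizable, assuming $\mathrm P\ne\mathrm{NC}$. For both diagram width and network treewidth, two is in NC and three is P-complete. Low-precision computation is parallelizable at every fixed diagram width. Two cases remain open: the smallest width that is hard under identical costs, which lies between 3 and 32, and unbudgeted routing on grids with a fixed number of rows greater than two.

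## Appendix: Smoothing and Exact Recovery

We supply Steps 1 and 5 of Algorithm 1.

**Smoothing.** Let (2) have $m$ arcs and an optimum $\boldsymbol x^*$. Put $C=1+\sum_i(a_i+b_i)$, so that each $f_e$ is $C$-Lipschitz on $J_e$ and $\Phi(\boldsymbol y^*)\le C$. For rational $\delta\in(0,1)$, define
$$h_e(x)=\delta^2x^2+\min_{z\in J_e}\bigl(f_e(z)+(x-z)^2/\delta^2\bigr).$$
The second term is convex and differentiable, and its minimizer $z$ is piecewise affine in $x$ with $O(1)$ rational pieces. Hence $h'_e$ satisfies the assumptions of Lemma 1.

Compute the circulation $\hat{\boldsymbol x}$ minimizing $\sum_eh_e$, together with the inner minimizers $\hat{\boldsymbol z}$. Comparison with $\boldsymbol x^*$ gives
$$\sum_ef_e(\hat z_e)+\|\hat{\boldsymbol x}-\hat{\boldsymbol z}\|_2^2/\delta^2\le\Phi(\boldsymbol y^*)+m\delta^2\le2mC.$$
Since $f_e\ge0$, we get $\|\hat{\boldsymbol x}-\hat{\boldsymbol z}\|_1\le\kappa$, where $\kappa=2mC\delta$.

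There is a feasible circulation $\tilde{\boldsymbol x}$ with $\|\tilde{\boldsymbol x}-\hat{\boldsymbol x}\|_\infty\le\kappa$. To see this, decompose $\boldsymbol x^*-\hat{\boldsymbol x}$ into cycle flows that agree with it in sign on each arc. For each violated interval, select portions of the cycles through that arc whose total equals the violation. Add each cycle to $\hat{\boldsymbol x}$ with the largest portion selected for it. The total added weight is at most $\kappa$, every violation is repaired, and every coordinate stays between $\hat x_e$ and $x_e^*$.

We have $|\tilde x_e-\hat z_e|\le2\kappa$ for every arc. Strong convexity and the optimality of $\boldsymbol y^*$ then give
$$\tfrac12\min_ia_i\cdot\|\boldsymbol y(\tilde{\boldsymbol x})-\boldsymbol y^*\|_2^2\le\Phi(\boldsymbol y(\tilde{\boldsymbol x}))-\Phi(\boldsymbol y^*)\le m\delta^2+2mC\kappa\le5m^2C^2\delta.$$
Also $\|\boldsymbol y(\hat{\boldsymbol z})-\boldsymbol y(\tilde{\boldsymbol x})\|_\infty\le2\kappa$. Thus a $\delta$ of polynomial bit length makes the computed vector $\boldsymbol y(\hat{\boldsymbol z})$ accurate to any prescribed polynomial number of bits.

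**Exact Recovery.** Return to the original diagram or routing network, and discard vertices unreachable from the origin. Give an arc length $c_i(y_i^*)$ if it uses resource $i$, and length zero otherwise. Call an arc *tight* if its length equals the difference between the distances of its head and its tail from the origin.

Since $\boldsymbol y^*$ has polynomial bit length, every other arc has slack at least $2^{-p(\ell)}$ for a fixed polynomial $p$. A shortest-path computation with sufficiently accurate loads therefore identifies the tight arcs exactly.

Consider all unit flows supported on tight arcs, now allowing negative values. Their loads form an affine space containing $\boldsymbol y^*$. Each such flow has total length equal to the origin–destination distance, so $\nabla\Phi(\boldsymbol y^*)$ is orthogonal to every direction of this space. By strict convexity, $\boldsymbol y^*$ is the unique minimizer of $\Phi$ on it. The stationarity conditions in the flow variables form a solvable linear system, and every solution has loads $\boldsymbol y^*$. We solve this system in NC.
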